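# Inverse-Optimal Fixed-Time Consensus on Every Leader-Rooted Digraph and a Converse to the Gain-Margin Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a given distributed feedback minimizes a cost with a positive state penalty, a separate state-dependent weight on each input, and no cross term. First, an explicit convex value function is constructed for every leader-rooted directed graph. For fully actuated followers whose unknown drifts obey a known growth bound, it shows that the standard two-power protocol, at sufficiently large gain, achieves exact global fixed-time tracking and is minimax optimal for one network-wide cost. No identification is needed. The Riccati-based protocol for identical linear agents is also shown to be optimal, at large gain, on every such graph. Second, a converse to the gain-margin theorem of optimal control is proved. Under a local high-gain stability assumption, a smooth nonlinear feedback is optimal for such a cost if and only if it stabilizes uniformly, with bounded fuel on compact sets away from the origin, under all independent time-varying gains in $[1/2,\infty)$. For linear systems with full-rank input and feedback matrices, that assumption is not needed.

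## I. Introduction

A distributed protocol may use only the information of neighbors, whereas the minimizer of a network-wide cost normally uses the entire state. Inverse optimal control reconciles the two by starting from the protocol and seeking a cost that it minimizes. The answer is informative only if the cost is restricted: with a state-input cross term, every stabilizing linear feedback is optimal [2]. The restriction suited to networks is

$$J=\int_0^\infty\Big[q(x)+\sum_i r_i(x)u_i^2\Big]dt,\qquad q>0,\quad r_i>0. \tag{1}$$

Here each agent pays separately for its effort. A minimizer of (1) is also robust, since each channel tolerates its own gain in $[1/2,\infty)$ [3], [4].

Vu and Doan [1] recently asked how to build a performance index whose minimizer converges in fixed time [5] for unknown nonlinear followers on a directed graph. They identify the drifts, prescribe local value functions, and recover local costs. Those costs contain a cross term and may be negative, and each local problem also selects the inputs of the neighbors. Their guarantee is practical convergence on a compact domain.

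Earlier results with a single network-wide cost restrict either the graph or the weights. The quadratic theory of Hengster-Movric and Lewis [6] and Zhang et al. [7] requires a diagonalizable Laplacian, while Xu and Zhang [8] allow singular control weights. The obstruction is already visible for integrators. If $u=-Hx$ is optimal with a constant weight $R\succ0$, then $RH$ is symmetric, which fails for the unit-weight directed path simulated in [1]. The same symmetry condition governs quadratic potentials of directed network games [9].

For general plants, Kalman [10] and Moylan and Anderson [11] characterized optimality with a fixed control weight by return-difference conditions. State-dependent weights appear in [12]–[14], where a control Lyapunov function is chosen first and the feedback is derived from it. That order does not preserve a communication pattern. Two questions therefore remain. Is the standard protocol optimal for (1) on a general digraph? More generally, does the gain margin itself imply optimality?

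This paper makes four contributions. First, Theorem 1 constructs, on every leader-rooted digraph, a convex function whose $i$th partial derivative is comparable to a prescribed function of the $i$th local error. Second, Theorems 2 and 3 deduce exact fixed-time tracking and minimax optimality for fully actuated agents with unknown drifts of known growth, at large gain. Corollary 1 removes the Laplacian restriction for linear agents. Third, Proposition 1 shows that the weights cannot in general be continuous or local. Fourth, Theorems 4 and 5 characterize optimality by a gain margin with bounded fuel, for smooth nonlinear feedbacks satisfying a local assumption and for all full-rank linear feedbacks.

*Notation:* $|\cdot|$ is the Euclidean norm, $\mathbf 1$ the all-one vector, $\mathbf 1_i$ the $i$th unit vector, and $X=\mathbb R^n\setminus\{0\}$. We write $\operatorname{sig}^a s=|s|^a\operatorname{sgn}s$, and $Y\psi=\nabla\psi\cdot Y$ for a vector field $Y$. The Clarke gradient is $\partial W$. A *gain* is a locally bounded measurable function $d_i(t)\ge0$, and $D=\operatorname{diag}(d_i)$. Positive constants $c,C$ may change from line to line and never depend on the gains.

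## II. Preliminaries and Problem Formulation

### A. Preliminaries

Consider

$$\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad u_i=-k_i(x), \tag{2}$$

with data continuous on $X$. Put $f^\circ=f-\frac12\sum_i k_ig_i$.

**Definition 1 (Diagonal optimality).** The feedback in (2) is *diagonally optimal* if

$$g_iV=2r_ik_i\quad(1\le i\le m),\qquad f^\circ V=-q \tag{3}$$

on $X$ for functions with the following properties. The function $V\in C^1(X)$ is positive, tends to $0$ at the origin, and tends to $\infty$ at infinity. The function $q$ is continuous and positive. Each $r_i$ is Borel, and is bounded above and away from zero on compact subsets of $X$.

Equations (3) are the Hamilton–Jacobi–Bellman (HJB) conditions for (1). They give, for any input,

$$\dot V+q+\sum_i r_iu_i^2=\sum_i r_i(u_i+k_i)^2 .$$

Call an input *admissible* if its trajectory tends to the origin, and stop the cost if the origin is reached. Then the feedback minimizes (1) among admissible inputs, and the minimum is $V(x(0))$.

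The difficulty in (3) is that $g_iV$ must vanish exactly where $k_i$ does. We produce this vanishing with the following operation.

**Lemma 1.** Let $W$ be Lipschitz, $Z\subset\mathbb R^s$ compact and convex, $B\in\mathbb R^{n\times s}$, and $\delta>0$. Set

$$W_\delta(x)=\min_{v\in Z}W(x-\delta Bv).$$

Suppose $W_\delta$ has gradient $\pi$ at $x$. Let $v$ be a minimizer and put $x'=x-\delta Bv$. Then $\pi\in\partial W(x')$, and $B^\top\pi$ is an outer normal to $Z$ at $v$.

*Proof.* We have $W(x'+h)\ge W_\delta(x+h)$, with equality at $h=0$, so $\pi\in\partial W(x')$. For $v'\in Z$ and $0\le t\le1$, the choice $v+t(v'-v)$ gives $W_\delta(x+t\delta B(v'-v))\le W_\delta(x)$. Hence $B^\top\pi\cdot(v'-v)\le0$. ∎

### B. Problem Formulation

As in [1], a leader $\dot y_0=f_0(y_0)$ and $N$ followers $\dot y_i=f_i(y_i)+G_i(y_i)\hat u_i$ evolve in $\mathbb R^{n_0}$. The drifts are unknown. We assume that $G_i$ is known and has full row rank, so that $u_i=G_i\hat u_i$ can be assigned freely.

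Let $a_{ij}\ge0$ be the weight with which follower $i$ observes follower $j$. Let $\mathcal H$ be the sum of the Laplacian and the diagonal matrix of pinning gains.

**Assumption 1.** Every follower can be reached from the leader along directed edges.

Then $\mathcal H$ is a nonsingular M-matrix. Its off-diagonal entries are nonpositive, its inverse is entrywise nonnegative, and its principal minors are positive.

For prescribed offsets $h_i$, stack the tracking errors $y_i-y_0-h_i$ into $x\in\mathbb R^n$, where $n=Nn_0$. Then

$$\dot x=F(t,x)+u,\qquad e=Hx,\qquad H=\mathcal H\otimes I_{n_0}. \tag{4}$$

The function $F$ collects the unknown terms. It is taken measurable in $t$ and continuous in $x\ne0$. From now on, $i$ indexes scalar components unless stated otherwise. Each $e_i$ is measured locally, so $u_i=-\kappa\varphi(e_i)$ is a distributed protocol. We seek one cost that this protocol minimizes.

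## III. Optimal Fixed-Time Leader–Follower Consensus

### A. Construction of the Value Function

Define the positive vectors $\tau=H^{-1}\mathbf 1$ and $p=H^{-\top}\mathbf 1$, and set

$$\Gamma=2\max_i H_{ii}\max\{\tau_i,p_i\}\ge2,\qquad \gamma=\max\{1,|\tau|\}.$$

Note that $|x_i|\le\tau_i|e|_\infty$, and hence $|x|\le\gamma|e|_\infty$. Let

$$W(x)=\sum_j p_j|(Hx)_j|,\qquad Z=\prod_i[-\tau_i,\tau_i],\qquad W_\delta(x)=\min_{v\in Z}W(x-\delta v).$$

The function $W$ is a nonsmooth potential of a kind familiar for diagonally dominant networks; compare [9]. Fix a smooth probability density $\vartheta$ supported in $\{h:|Hh|_\infty\le1/2\}$. For an odd, continuous, strictly increasing function $\varphi$, define

$$\overline W_\delta(x)=\int W_\delta(x-\delta h)\vartheta(h)\,dh,\qquad V_\varphi(x)=\int_0^\infty\overline W_\delta(x)\,d\varphi(\delta). \tag{5}$$

**Theorem 1 (Potential of a directed network).** Under Assumption 1, $V_\varphi$ is convex, $C^1$, positive definite, and radially unbounded. Moreover, $\partial_iV_\varphi=0$ where $e_i=0$, and

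$$\varphi(|e_i|/\Gamma)\le\operatorname{sgn}(e_i)\,\partial_iV_\varphi(x)\le\Gamma\varphi(2|e_i|). \tag{6}$$

*Proof.* A subgradient of $W$ at $x'$ has the form $\pi_i=\sum_jp_js_jH_{ji}$, where $|s_j|\le1$ and $s_j=\operatorname{sgn}e_j(x')$ whenever $e_j(x')\ne0$. Since $H^\top p=\mathbf 1$,

$$|\pi_i|\le\Gamma,\qquad \operatorname{sgn}(e_i(x'))\,\pi_i\ge1\quad\text{if }e_i(x')\ne0 .$$

Since $H\tau=\mathbf 1$, every $v\in Z$ satisfies $|(Hv)_i|\le\Gamma-1$. If $v_i=\tau_i$, then also $(Hv)_i\ge1$.

Apply Lemma 1 with $B=I$ at a point where $W_\delta$ is differentiable. We have

$$e_i(x)=e_i(x')+\delta(Hv)_i .$$

If $\pi_i>0$, then $e_i(x')\ge0$, and the normal condition forces $v_i=\tau_i$. Hence $e_i(x)\ge\delta$. If $e_i(x)>(\Gamma-1)\delta$, then $e_i(x')>0$, so $\pi_i\ge1$. The opposite signs are symmetric.

The mollification shifts $e_i$ by at most $\delta/2$. Therefore $\operatorname{sgn}(e_i)\partial_i\overline W_\delta$ lies in $[0,\Gamma]$ and is at least $1$ when $\delta\le|e_i|/\Gamma$. Also, $\partial_i\overline W_\delta=0$ when $\delta>2|e_i|$.

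If $|e|_\infty\le\delta$, then $x\in\delta Z$ and $W_\delta(x)=0$. Thus $\overline W_\delta(x)=0$ for $\delta\ge2|e|_\infty$, so the integral in (5) is finite and $V_\varphi(0)=0$. Dominated convergence shows that $V_\varphi$ is $C^1$, and integration in $\delta$ gives (6).

Each $\overline W_\delta$ is convex, so $V_\varphi$ is convex. Its only critical point is the origin, so it is positive definite and radially unbounded. ∎

For the directed path with unit weights, $\Gamma=2N$. In general, taking $\varphi=\mathrm{id}$ shows that $\dot x=-Hx$ is the gradient flow of a convex function in a diagonal, state-dependent metric with entries in $[1/\Gamma,2\Gamma]$.

### B. Unknown Nonlinear Followers

Let $\varphi(s)=\operatorname{sig}^\alpha s+\operatorname{sig}^\beta s$ with $0<\alpha<1<\beta$, and let $V=V_\varphi$. By (6),

$$\partial_iV=\rho_i(x)\varphi(e_i),\qquad \rho_-:=\Gamma^{-\beta}\le\rho_i\le\rho_+:=2^\beta\Gamma,$$

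where we set $\rho_i=1$ on $\{e_i=0\}$. Let $\mathcal F$ be the class of drifts with $|F(t,x)|\le\ell\varphi(|x|)$, where $\ell$ is known. Put $\Lambda=\sqrt n\,\gamma^\beta\rho_+$ and

$$r_i=\frac{\rho_i}{2\kappa},\qquad q=\frac\kappa2\sum_i\rho_i\varphi(e_i)^2-\ell\varphi(|x|)|\nabla V|,\qquad \Delta=\ell\varphi(|x|)|\nabla V|-\nabla V\cdot F. \tag{7}$$

The functions $V$, $r_i$, and $q$ do not depend on $F$, and $\Delta\ge0$ for $F\in\mathcal F$.

**Theorem 2 (Fixed-time optimality).** Let Assumption 1 hold, and let $\kappa>0$ satisfy $\kappa\ge4\ell\Lambda/\rho_-$. Then $q\ge\frac14\kappa\rho_-\varphi(|e|_\infty)^2$, and the protocol $u_i^*=-\kappa\varphi(e_i)$ has the following properties.

(a) For every $F\in\mathcal F$ and every initial state, $x(t)=0$ for all

$$t\ge\frac{4\Lambda(1+\beta)}{3\kappa\rho_-}\Big(\frac1{1-\alpha}+\frac1{\beta-1}\Big).$$

(b) For each $F\in\mathcal F$, it minimizes (1), with state penalty $q+\Delta\ge q$, among admissible inputs.

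(c) It is minimax optimal for (1) with the drift-independent penalty $q$. More precisely, there is $F^*\in\mathcal F$ such that

$$J(u^*,F)\le V(x(0))\le J(u,F^*)$$

for every $F\in\mathcal F$ and every input $u$ admissible for $F^*$.

*Proof.* Let $s=|e|_\infty$. Then

$$\sum_i\rho_i\varphi(e_i)^2\ge\rho_-\varphi(s)^2,\qquad \varphi(|x|)|\nabla V|\le\Lambda\varphi(s)^2 .$$

This gives the lower bound on $q$. Completing squares along (4) yields

$$\dot V+q+\sum_i r_iu_i^2=\sum_i r_i\big(u_i+\kappa\varphi(e_i)\big)^2-\Delta. \tag{8}$$

Under $u^*$, it follows that $\dot V\le-\frac34\kappa\rho_-\varphi(s)^2$. Convexity gives $V\le\nabla V\cdot x\le\Lambda s\varphi(s)$.

Define $\sigma\ge0$ by $V=\Lambda\sigma\varphi(\sigma)$, so that $\sigma\le s$. Since $(\sigma\varphi(\sigma))'\le(1+\beta)\varphi(\sigma)$,

$$\dot\sigma\le-\frac{3\kappa\rho_-}{4\Lambda(1+\beta)}(\sigma^\alpha+\sigma^\beta)\qquad\text{while }\sigma>0 .$$

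This proves (a). Integrating (8) proves (b). It also proves (c), because $\Delta=0$ for $F^*=\ell\varphi(|x|)\nabla V/|\nabla V|$. ∎

The running cost in (c) lies between two constant multiples of the local expression $\sum_i[\kappa\varphi(e_i)^2+u_i^2/\kappa]$.

Theorem 2 requires $F(t,0)=0$. Heterogeneous followers or a moving leader usually violate this, and a persistent input is then needed. We treat that case with a penalty of Legendre–Fenchel type, as in [13]. Define

$$\Phi(s)=\kappa\Big(|s|+\frac{|s|^{1+\beta}}{1+\beta}\Big),\qquad \Phi^*(u)=\frac{\kappa\beta}{1+\beta}\Big(\frac{|u|}\kappa-1\Big)_+^{1+1/\beta}.$$

The penalty $\Phi^*$ charges only for effort above the level $\kappa$.

**Theorem 3 (Persistent mismatch).** Let Assumption 1 hold, and let $\mathcal F$ now be the class $|F|\le\ell(1+|x|^\beta)$, with $\beta>1$. Take $V=V_{\mathrm{id}}$ and write $\partial_iV=\rho_ie_i$ with $\rho_i\in[1/\Gamma,2\Gamma]$. Consider the running cost $q+\sum_i\rho_i\Phi^*(u_i)$, where

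$$q=\sum_i\rho_i\Phi(e_i)-\ell(1+|x|^\beta)|\nabla V| .$$

Suppose $\kappa>0$ and $\kappa\ge4(1+\beta)\Gamma^2\sqrt n\,\gamma^\beta\ell$. Then $q$ is positive definite. Under the protocol $u_i^*=-\kappa(1+|e_i|^\beta)\operatorname{sgn}e_i$, every Filippov solution vanishes for

$$t\ge\frac{8\Gamma^2\sqrt n\,\gamma\,\beta(1+\beta)}{\kappa(\beta-1)} .$$

Statements (b) and (c) of Theorem 2 hold for this cost, with $\Delta=\ell(1+|x|^\beta)|\nabla V|-\nabla V\cdot F$.

*Proof.* With $s=|e|_\infty$, we have $|\nabla V|\le2\Gamma\sqrt n\,s$ and $1+|x|^\beta\le\gamma^\beta(1+s^\beta)$. Hence

$$q\ge\frac{\kappa s(1+s^\beta)}{2\Gamma(1+\beta)} .$$

Identity (8) becomes

$$\dot V+q+\sum_i\rho_i\Phi^*(u_i)=\sum_i\rho_i\big[\Phi(e_i)+\Phi^*(u_i)+e_iu_i\big]-\Delta .$$

By Fenchel's inequality, each bracket is nonnegative. It vanishes exactly when $-u_i\in\partial\Phi(e_i)$, which holds along Filippov solutions of the protocol. Along these solutions, $\dot V\le-q$.

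Write $V=2\Gamma\sqrt n\,\gamma\sigma^2$. Convexity gives $\sigma\le s$, so while $\sigma>0$,

$$\dot\sigma\le-\frac{\kappa(1+\sigma^\beta)}{8\Gamma^2\sqrt n\,\gamma(1+\beta)} .$$

This gives the time bound. The optimality statements follow by integration, with $F^*=\ell(1+|x|^\beta)\nabla V/|\nabla V|$. ∎

**Remark 1.** The network simulated in [1] has cubic drifts and a leader with bounded position and velocity. It falls under Theorem 3 with $\beta=3$ and $\Gamma=8$. In both theorems, the graph and the bound $\ell$ enter the controller only through the choice of $\kappa$.

### C. Linear Followers and the Form of the Weights

Let $(A,B)$ be stabilizable, with $B$ of full column rank $m$. Let $P\succ0$ solve $A^\top P+PA-PBB^\top P+Q=0$, where $Q\succ0$. Choose orthonormal input coordinates in which $\Xi=B^\top PB$ is diagonal. In the next statement, $i$ indexes agents.

**Corollary 1.** Let $\dot y_0=Ay_0$ and $\dot y_i=Ay_i+Bu_i$, and put $x_i=y_i-y_0$. Under Assumption 1, the protocol $u_i=-\kappa B^\top Pe_i$ is diagonally optimal for all sufficiently large $\kappa$. The weights lie between positive constants, and $q\ge c|x|^2$.

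*Proof.* Put $w_i=B^\top Px_i$ and $z_i=x_i-B\Xi^{-1}w_i$, so that $B^\top Pz_i=0$. Take

$$V=V_{\mathrm{id}}(w)+\sum_i z_i^\top Pz_i,$$

where $V_{\mathrm{id}}$ is built from $\mathcal H\otimes I_m$. The inputs do not act on $z$, and $\dot w_i=B^\top PAx_i+\Xi u_i$. Thus (6) gives the first equation in (3), with weights between positive constants.

The Riccati equation gives $\frac d{dt}z_i^\top Pz_i=-z_i^\top Qz_i+O(|z_i||w_i|)$. Hence

$$f^\circ V\le-c|z|^2+C|z||w|+(C-c\kappa)|w|^2,$$

with constants independent of $\kappa$. This is negative definite for large $\kappa$. ∎

The weights above are bounded, but they are neither continuous nor local. Both features are unavoidable in general.

**Proposition 1.** Let Assumption 1 hold with $n_0=1$, and let $\varphi$ be the identity or the function in Theorem 2. Suppose $V\in C^1(X)$ satisfies $\partial_iV=\rho_i\varphi(e_i)$ with $\rho_i>0$ for all $i$.

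(a) Let $a_{ij}>0$, and if $\varphi=\mathrm{id}$ assume also that $a_{ji}=0$. Then $\rho_i$ and $\rho_j$ are not both continuous at any $x\ne0$ with $e_i=e_j=0$.

(b) On a directed path with $N\ge2$, the weight $\rho_1$ of the first follower depends on the state $x_N$ of the last.

*Proof.* (a) Put $\alpha=1$ if $\varphi=\mathrm{id}$. Suppose both weights are continuous at $x$, and consider

$$(a,b)\mapsto t^{-1-\alpha}\big[V(x+ta\mathbf 1_i+tb\mathbf 1_j)-V(x)\big].$$

As $t\downarrow0$, its gradient converges locally uniformly to $(\rho_i(x)\operatorname{sig}^\alpha\eta_i,\ \rho_j(x)\operatorname{sig}^\alpha\eta_j)$. Here $\eta_i=H_{ii}a+H_{ij}b$ and $\eta_j=H_{ji}a+H_{jj}b$ are independent linear forms. The limit is curl-free, so

$$\rho_i(x)H_{ij}|\eta_i|^{\alpha-1}=\rho_j(x)H_{ji}|\eta_j|^{\alpha-1}\qquad\text{when }\eta_i\eta_j\ne0 .$$

This is impossible in both cases.

(b) Let $U(a,b)=V(a,\dots,a,b)$ for $a>0$. Only $e_1$ and $e_N$ can be nonzero at these points, so $\partial_aU=\rho_1\varphi(e_1)$ and $\partial_bU=\rho_N\varphi(e_N)$. If $\rho_1$ were independent of $x_N$, then $U$ would equal $U_1(a)+U_2(b)$. But $\partial_bU$ has the sign of $b-a$, a contradiction. ∎

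## IV. Optimality From Independent Gain Margins

We now return to the general system (2). Multiplying each channel by its own factor in $[1/2,\infty)$ gives

$$u_i=-\big(\tfrac12+d_i(t)\big)k_i(x),\qquad \dot x=f^\circ(x)-\sum_i d_i(t)k_i(x)g_i(x). \tag{9}$$

Solutions are followed for as long as they remain in $X$.

### A. Linear Systems With Unbounded Gains

For matrices $M_1,\dots,M_r$ and a solution of $\dot x=\sum_id_i(t)M_ix$, define the *length* and the *energy* by

$$L=\int\sum_i d_i|M_ix|\,dt,\qquad E=\int\sum_i d_i|M_ix|^2\,dt .$$

The family has *finite length* if $L\le C|x(0)|$ for all gains. It has *finite energy* if $\sup_t|x(t)|^2+E\le C|x(0)|^2$ for all gains. Finite length implies finite energy.

For an index set $S$, let $N_S=\bigcap_{i\in S}\ker M_i$ and $R_S=\sum_{i\in S}\operatorname{ran}M_i$. The family is *balanced* if $\dim N_S+\dim R_S=n$ for every $S$. This property is preserved by transposition.

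**Lemma 2.** If a balanced family has finite energy, then both $\{M_i\}$ and $\{M_i^\top\}$ have finite length, and $\mathbb R^n=N_S\oplus R_S$ for every $S$.

*Proof.* See Appendix A. ∎

**Definition 2.** A square matrix $H$ is *high-gain stable* if it is invertible and the solutions of $\dot\eta=-HD(t)\eta$ satisfy $\int_0^\infty|D\eta|\,dt\le C|\eta(0)|$ for all gains.

Positive scalars have this property. So do nonsingular M-matrices, since $\frac d{dt}\sum_ip_i|\eta_i|\le-|D\eta|_1$. So do symmetric positive definite matrices, by Lemma 2 and the function $\eta^\top H^{-1}\eta$.

**Lemma 3.** Let $H$ be high-gain stable.

(a) Every principal submatrix of $H$ is invertible.

(b) There is a compact convex set $Z$ such that $\operatorname{sgn}(\mu_i)(Hv)_i\ge1$ whenever $\mu$ is an outer normal to $Z$ at $v$ and $\mu_i\ne0$.

(c) If $H(t)$ stays sufficiently close to $H$ and $\dot\eta=-H(t)D\eta+w$ on $[t_0,t_1]$, then $\int|D\eta|\le C(|\eta(t_0)|+\int|w|)$.

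*Proof.* The family $M_i=-H\mathbf 1_i\mathbf 1_i^\top$ is balanced and has finite length. The direct sums in Lemma 2 give (a).

For (b), Lemma 2 gives finite length for $\dot\zeta=-DH^\top\zeta$. With $\mu=H^\top\zeta$, this system becomes $\dot\mu=-H^\top D\mu$. Consequently,

$$h(\mu(0))=\sup_D\int_0^\infty|D\mu|_1\,dt$$

is a norm. Let $Z$ be the convex set with support function $h$. If $\mu$ is normal at $v$, then $v\cdot\mu=h(\mu)$. Using only $d_i=1$ on $[0,t]$ gives

$$v\cdot\mu\ge\int_0^t|\mu_i|+h(\mu(t))\ge\int_0^t|\mu_i|+v\cdot\mu(t).$$

Differentiation at $t=0$ gives $\mu_i(Hv)_i\ge|\mu_i|$.

For constant $H$, (c) follows by variation of constants. In general, treat $(H-H(t))D\eta$ as an additional forcing term and absorb it into the left side. ∎

**Remark 2.** Sets such as $Z$, and their duals, come from the Skorokhod problem [15], [16]. Lemma 2 is a continuous-time relative of results on paracontracting products [17], [18].

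### B. Nonlinear Plants

Let $S(x)=\{i:k_i(x)=0\}$.

**Assumption 2.** The data $f,g_i,k_i$ are $C^\infty$ on $X$. Whenever $S(x)\neq\emptyset$, the matrix $[g_jk_i(x)]_{i,j\in S(x)}$ is high-gain stable.

For a single input, the second requirement says only that $g_1k_1>0$ where $k_1=0$. The input fields need not commute.

**Theorem 4 (Converse gain-margin theorem).** Under Assumption 2, the feedback in (2) is diagonally optimal if and only if both of the following conditions hold for (9), uniformly over all gains and all solutions.

(M1) $|x(t)|\le a(|x(0)|)$ for some $a\in\mathcal K_\infty$.

(M2) For every compact $\mathcal C\subset X$, the time and fuel spent in $\mathcal C$ are bounded:

$$\int_{\{t:\,x(t)\in\mathcal C\}}(1+|u|_1)\,dt\le C_{\mathcal C}.$$

Condition (M1) and the time bound in (M2) amount to uniform global asymptotic stability. The fuel bound is the only addition to the usual gain margin, and Example 1 below shows that it cannot be dropped.

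Put $\lambda=1+\sum_id_i|k_i(x)|$. On compact subsets of $X$, this is comparable to $1+|u|_1$. The proof uses two further lemmas, both under Assumption 2.

**Lemma 4.** Let $\mathcal C\subset X$ be compact and let $E_0>0$. Suppose a solution of (9) stays in $\mathcal C$ on $[0,T]$ and satisfies $\int_0^T(1+\sum_id_ik_i^2)\le E_0$. Then $\int_0^T\lambda\le C$. Moreover, every solution $\xi$ of the variational equation along it satisfies

$$\sup_{[0,T]}|\xi|+\int_0^T\sum_i d_i|\nabla k_i\cdot\xi|\,dt\le C|\xi(0)| .$$

The constant $C$ does not depend on the solution or on $T$.

*Proof.* See Appendix B. ∎

**Lemma 5.** Let $x^*\in X$ and $S=S(x^*)$. There is a neighborhood of $x^*$ on which the following holds. Given smooth functions $\theta$ and $a_i$ $(i\in S)$, and $\varepsilon>0$, there is $\psi\in C^{1,1}$ such that $|\psi-\theta|\le\varepsilon$, $\psi=\theta$ on $\{k_S=0\}$, and $g_i\psi=a_i+O(|k_i|)$ for each $i\in S$.

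*Proof.* See Appendix C. ∎

*Proof of Theorem 4.* Suppose (3) holds. Along (9),

$$\dot V=-q-2\sum_i r_id_ik_i^2,$$

which gives (M1). Between any two visits to $\mathcal C$, a solution stays in the compact set $\{\min_{\mathcal C}V\le V\le\max_{\mathcal C}V\}$. The same identity bounds $\int(1+\sum_i d_ik_i^2)$ there, so Lemma 4 gives (M2).

Now assume (M1) and (M2). Every solution then approaches the origin. As in converse Lyapunov theory [19], we construct a Lipschitz function, smooth it locally, and patch the results. The smoothing must in addition create the exact zeros required by (3).

*Step 1: A Lipschitz function.* For $j\in\mathbb Z$, choose a smooth $\omega_j\ge0$ that is supported in $\{2^{j-1}\le|x|\le2^{j+2}\}$ and positive on $A_j=\{2^j\le|x|\le2^{j+1}\}$. Define

$$W_j(x(0))=\sup_d\int\omega_j(x(t))\,\lambda(t)\,dt .$$

By (M2), $W_j$ is bounded. By (M1), it vanishes where $a(|x|)<2^{j-1}$.

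We claim that $W_j$ is locally Lipschitz. Fix a closed ball in $X$, and choose $\epsilon$ smaller than its distance from the origin, with $a(\epsilon)<2^{j-1}$. Fix the gains and an initial point in the ball. Let $T$ be the first time at which $|x|=\epsilon/2$.

On $[0,T]$ the solution stays in a fixed compact annulus, so (M2) allows us to apply Lemma 4. Nearby solutions with the same gains lie in $\{|x|<\epsilon\}$ at time $T$ and never return to the support of $\omega_j$. The pointwise Lipschitz constant of the integral, as a function of the initial point, is therefore at most

$$C\sup_{|\xi(0)|=1}\int_0^T\Big(\lambda|\xi|+\sum_i d_i|\nabla k_i\cdot\xi|\Big)dt\le C .$$

This holds throughout the ball and for all gains, which proves the claim.

Using constant gains on a short initial interval shows that, at points of differentiability,

$$\Big(f^\circ-\sum_i d_ik_ig_i\Big)W_j\le-\omega_j\Big(1+\sum_i d_i|k_i|\Big)\qquad\text{for all }d\ge0 .$$

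For $j\ge0$, scale $\omega_j$ so that $\omega_j\ge\max\{|f^\circ|,|g_1|,\dots,|g_m|\}$ on $A_j$. Then $\omega_j\lambda\ge|\dot x|$ there, so $W_j\ge2^j$ for $|x|\ge2^{j+1}$. For $j<0$, scale $\omega_j$ so that $W_j\le2^j$ and the Lipschitz constant of $W_j$ on $\{2^j\le|x|\le2^{-j}\}$ is at most $2^j$.

The sum $W=\sum_jW_j$ is then positive and locally Lipschitz on $X$. It tends to $0$ at the origin and to $\infty$ at infinity. With $\omega=\sum_j\omega_j>0$, almost everywhere

$$f^\circ W\le-\omega,\qquad k_i\,g_iW\ge\omega|k_i|. \tag{10}$$

*Step 2: Local smoothing.* Fix $x^*\in X$. We show that on some neighborhood of $x^*$ there are $C^1$ functions $V^\varepsilon$, converging uniformly to $W$ as $\varepsilon\to0$, such that

$$f^\circ V^\varepsilon\le-c,\qquad \operatorname{sgn}(k_i)\,g_iV^\varepsilon\ge c|k_i|,\qquad |g_iV^\varepsilon|\le C_\varepsilon|k_i| \tag{11}$$

for all $i$, with $c$ independent of $\varepsilon$. If $S=S(x^*)$ is empty, ordinary mollification suffices.

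Otherwise let $H=[g_jk_i(x^*)]_{i,j\in S}$. Since $H$ is invertible, the set $\Sigma=\{k_S=0\}$ is a manifold near $x^*$, and the vectors $g_i$, $i\in S$, span a complement to its tangent space.

Lemma 5 provides $C^{1,1}$ functions $y_j$, $j\in S$, that vanish on $\Sigma$ and satisfy $g_iy_j=\delta_{ij}+O(|k_i|)$. It also provides functions $z$ that restrict to coordinates on $\Sigma$ and satisfy $g_iz=O(|k_i|)$. By the inverse function theorem, $(y,z)$ are local coordinates. In these coordinates,

$$g_i=\partial_{y_i}+O(|k_i|)\quad(i\in S),\qquad \partial_yk_S(x^*)=H .$$

Take $Z$ from Lemma 3(b). By (10), on a small neighborhood and for all $x,x'$ in it, every $\pi\in\partial W(x')$ satisfies

$$\pi\cdot f^\circ(x)\le-c,\qquad \operatorname{sgn}(k_j)\,\pi\cdot g_j(x)\ge c\quad(j\notin S), \tag{12}$$

and

$$\operatorname{sgn}(k_i(x'))\,\pi_{y_i}\ge c\qquad\text{if }i\in S\text{ and }k_i(x')\ne0 .$$

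Shrink the neighborhood so that $|(\partial_yk_S-H)v|_\infty\le1/2$ for all $v\in Z$. On a smaller neighborhood, and for small $\delta$, define

$$W_\delta(y,z)=\min_{v\in Z}W(y-\delta v,z).$$

Apply Lemma 1 at a point $x$ where $W_\delta$ has gradient $\pi$. For $i\in S$,

$$|k_i(x)-k_i(x')-\delta(Hv)_i|\le\delta/2 .$$

If $\pi_{y_i}>0$, then $k_i(x')\ge0$ and $(Hv)_i\ge1$, so $k_i(x)\ge\delta/2$. If $k_i(x)>C\delta$, then $k_i(x')>0$, so $\pi_{y_i}\ge c$. The opposite signs are symmetric.

Mollify $W_\delta$ at a radius equal to a small fixed multiple of $\delta$, chosen so that each $k_i$ shifts by at most $\delta/4$. Call the result $\overline W_\delta$, and set

$$V^\varepsilon=\frac1\varepsilon\int_0^\varepsilon\overline W_\delta\,d\delta .$$

This function is $C^1$. Its gradient is bounded independently of $\varepsilon$ and inherits (12), and $|V^\varepsilon-W|\le C\varepsilon$. Integrating in $\delta$ as in Theorem 1 gives, for $i\in S$,

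$$\operatorname{sgn}(k_i)\,\partial_{y_i}V^\varepsilon\ge c\min\Big\{1,\frac{|k_i|}{C\varepsilon}\Big\},\qquad |\partial_{y_i}V^\varepsilon|\le\frac{C|k_i|}\varepsilon .$$

Finally, $|g_iV^\varepsilon-\partial_{y_i}V^\varepsilon|\le C'|k_i|$, with $C'$ independent of $\varepsilon$. Shrink the neighborhood until $(C'+1)|k_i|\le c$ for $i\in S$. Then $\operatorname{sgn}(k_i)g_iV^\varepsilon\ge|k_i|$ for all small $\varepsilon$. For $j\notin S$, the function $|k_j|$ is bounded away from zero, so (12) suffices. This proves (11).

*Step 3: Patching.* Apply Lemma 5 with $a_i=0$ and $\varepsilon<1$. Take $\theta$ equal to $1$ at $x^*$ and to $-1$ outside a small neighborhood of $x^*$. Then $\max\{\psi,0\}^2$ is a $C^1$ bump function at $x^*$ with arbitrarily small support, and its derivative along each $g_i$ is $O(|k_i|)$.

Normalizing a locally finite family of these bumps gives a $C^1$ partition of unity $(\chi_l)_{l\ge1}$ on $X$ with $|g_i\chi_l|\le C_l|k_i|$. We may assume that (11) holds on the compact support of $\chi_l$, with a constant $c_l$.

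Put $c(x)=\sum_lc_l\chi_l(x)>0$. Choose each approximant $V_l=V^{\varepsilon_l}$ so close to $W$ that, on the support of $\chi_l$,

$$|V_l-W|\le W/2,\qquad |V_l-W||f^\circ\chi_l|\le2^{-l-1}c(x),\qquad |V_l-W||g_i\chi_l|\le2^{-l-1}c(x)|k_i| .$$

Let $V=\sum_l\chi_lV_l$. Then $W/2\le V\le3W/2$. For any vector field $Y$,

$$YV=\sum_l\chi_l\,YV_l+\sum_l(V_l-W)\,Y\chi_l .$$

Hence $f^\circ V\le-c(x)/2$ and $\operatorname{sgn}(k_i)g_iV\ge c(x)|k_i|/2$, while $|g_iV|\le C|k_i|$ locally. Now (3) holds with $q=-f^\circ V$ and $r_i=g_iV/(2k_i)$, where $r_i=1$ on $\{k_i=0\}$. ∎

### C. Linear Plants

For linear systems, Assumption 2 is itself a consequence of optimality.

**Theorem 5.** Let $\dot x=Ax+Bu$, where $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$ both have rank $m$. The following are equivalent.

(i) The feedback $u=-Kx$ is diagonally optimal.

(ii) There is $C$ such that, for all gains, the inputs $u_i=-(\frac12+d_i)K_ix$ give $\int_0^\infty(|x|+|u|)\,dt\le C|x(0)|$.

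(iii) There is $C$ such that, for all gains and all bounded measurable $\nu,w$, the system

$$\dot x=Ax+Bu+w,\qquad u_i=-\big(\tfrac12+d_i\big)(K_ix+\nu_i)$$

satisfies $\|x\|_\infty\le C(|x(0)|+\|\nu\|_\infty+\|w\|_\infty)$.

When these conditions hold, $V$ and $q$ can be chosen homogeneous of degree two, with the weights between positive constants.

*Proof.* Put $M_0=A-\frac12BK$ and $M_i=-B_iK_i$. Each of (i)–(iii) makes $M_0$ Hurwitz. Together with the rank conditions, this makes the family $\{M_0,\dots,M_m\}$ balanced.

Condition (ii) is the finite-length bound for this family with $d_0\equiv1$. That restriction is immaterial: replace a general $d_0$ by $d_0+\epsilon$, change time, and let $\epsilon\to0$.

Let $\Psi$ be the transition matrix with $d_0\equiv1$. By variation of constants, the bound in (iii) for $x(0)=0$ is equivalent to

$$\int_0^t\Big(|\Psi(t,s)^\top\zeta|+\sum_i d_i(s)|B_i^\top\Psi(t,s)^\top\zeta|\Big)ds\le C|\zeta|$$

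for all $t$ and $\zeta$. After time reversal, this is finite length of $\{M_i^\top\}$, which also bounds $\Psi$. Lemma 2 therefore gives (ii) ⇔ (iii).

Assume (i). Following Rosier [20], take a smooth function $b$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$, with $b'>0$ in between. Set

$$\tilde V(x)=\int_0^\infty s^{-3}b(V(sx))\,ds .$$

Then (3) holds for $\tilde V$ with

$$\tilde q(x)=\int_0^\infty s^{-3}b'(V(sx))q(sx)\,ds,\qquad \tilde r_i(x)=\int_0^\infty s^{-1}b'(V(sx))r_i(sx)\,ds .$$

The functions $\tilde V,\tilde q,\tilde r_i$ are homogeneous of degrees $2,2,0$. On the unit sphere they are bounded above and away from zero. Along $\dot x=\sum_{i\ge0}d_iM_ix$,

$$\dot{\tilde V}=-d_0\tilde q-2\sum_{i\ge1}\tilde r_id_i(K_ix)^2 .$$

The family thus has finite energy, and Lemma 2 gives (ii).

Assume (ii). Then (M1) and (M2) hold. For $S\subset\{1,\dots,m\}$, the direct sum in Lemma 2 shows that $K_SB_S$ is invertible. With gains supported on $S$, the vector $\eta=K_Sx$ obeys $\dot\eta=-K_SB_SD\eta$. Since $K_S$ is onto, finite length shows that $K_SB_S$ is high-gain stable. Assumption 2 holds, and Theorem 4 gives (i). ∎

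**Example 1 (Stability alone is insufficient).** Let $B=I_2$, $k_1=x_1+x_2$, $k_2=x_2-x_1$, and $A=-I_2+\frac12K$. Assumption 2 holds, because at most one $k_i$ vanishes at any $x\neq0$ and $g_ik_i=1$. Whenever $|x_i|=|x|_\infty$, we have $x_ik_i\ge0$. Hence $|x(t)|_\infty\le e^{-t}|x(0)|_\infty$ for all gains.

Nevertheless, (3) would force $V$ to decrease strictly along every side of the closed path

$$(1,1)\to(-1,1)\to(-1,-1)\to(1,-1)\to(1,1).$$

The feedback is therefore not diagonally optimal.

## V. Conclusion

The symmetry restrictions in inverse-optimal consensus come from the use of constant weights. With bounded state-dependent weights, the standard fixed-time protocol at large gain is minimax optimal on every leader-rooted digraph, for fully actuated agents whose unknown drifts have a known growth bound. More generally, diagonal optimality is equivalent to an independent gain margin with bounded fuel. This equivalence holds for all full-rank linear feedbacks, and for smooth nonlinear feedbacks under Assumption 2. Removing that assumption, and extending the fixed-time results to underactuated followers, are not addressed here.

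## Appendix A: Proof of Lemma 2

Fix $S$, gains supported on $S$, and a compact time interval. Divide the interval into *rounds* $J_0,J_1,\dots$. Each round ends as soon as every $d_i$, $i\in S$, has integral at least $1$ over it. All rounds except possibly the last are complete. In every round, some $j\in S$ has $\int d_j\le1$. Write $L_k,E_k$ for the length and energy in $J_k$, and $t_k$ for its initial time.

*The original family.* We prove $L\le CE^{1/2}$ by induction on $|S|$. The empty case is trivial. By the induction hypothesis and finite energy, every proper subfamily has finite length.

In the round $J_k$, choose $j$ as above. By Cauchy–Schwarz,

$$b:=\int_{J_k}d_j|M_jx|\le E_k^{1/2}.$$

Write $x=y+z$, where $y$ solves the system with channel $j$ removed and $y(t_k)=x(t_k)$. Then $z$ is the response of that system to the forcing $d_jM_jx$. Let primes denote length and energy on $J_k$ with channel $j$ omitted. Variation of constants and Minkowski's integral inequality give $L'(z)+E'(z)^{1/2}\le Cb$. Hence

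$$L_k\le b+L'(z)+L'(y)\le Cb+CE'(y)^{1/2}\le CE_k^{1/2}.$$

Suppose $J_k$ is complete. For each $i\in S$ there is a time in $J_k$ at which $|M_ix|\le E_k^{1/2}$. The state moves by at most $L_k$ during the round, so

$$\operatorname{dist}(x(t_k),N_S)\le CE_k^{1/2}. \tag{13}$$

Points of $N_S$ are constant solutions. Subtracting the nearest one and using finite energy gives $\sum_{l\ge k}E_l\le CE_k$. These tails therefore decrease geometrically, so $E_k\le\theta^{2k}E$ for a fixed $\theta\in(0,1)$. Summing the bounds on $L_k$ completes the induction. In particular, the family has finite length.

*The splitting.* Take $d_i\equiv1$ for $i\in S$. By finite length, the solution converges to a point of $N_S$, and its displacement lies in $R_S$. Thus $\mathbb R^n=N_S+R_S$. The sum is direct because the family is balanced.

Let $\Pi$ be the projection onto $R_S$ along $N_S$. Then $\Pi M_i=M_i\Pi=M_i$ for $i\in S$. By (13) and boundedness, the transition matrix $\Psi$ over any interval containing $k$ complete rounds satisfies

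$$\|\Pi\Psi\|\le C\theta^k. \tag{14}$$

*The transposed family.* A transition matrix of the transposed system is the transpose of one for the original system with time-reversed gains. Time reversal preserves the existence of $k$ consecutive intervals on which every gain in $S$ has integral at least $1$. By (14), a solution $\zeta$ of the transposed system therefore satisfies

$$|\Pi^\top\zeta|\le C\theta^k|\zeta(0)|\qquad\text{on }J_k .$$

The function $\Pi^\top\zeta$ solves the same system and has the same length as $\zeta$. Use induction on $|S|$ again, treating channel $j$ as a forcing term. The length in $J_k$ is at most

$$C\Big(|\Pi^\top\zeta(t_k)|+\int_{J_k}d_j|M_j^\top\Pi^\top\zeta|\Big)\le C\theta^k|\zeta(0)| .$$

Summation over $k$ proves finite length. ∎

## Appendix B: Proof of Lemma 4

Fix $x^*\in\mathcal C$. Put $S=S(x^*)$ and $H(x)=[g_jk_i(x)]_{i,j\in S}$. Choose a closed ball $U\subset X$ about $x^*$ on which Lemma 3(c) applies to $H(x)$, and on which $|k_j|\ge c$ for $j\notin S$.

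Let $I=[t_0,t_1]$ be an interval spent in $U$, and put $E_I=\int_I(1+\sum_id_ik_i^2)$. On $I$,

$$\dot k_S=-H(x)D_Sk_S+O\Big(1+\sum_{j\notin S}d_j\Big).$$

The remainder has integral at most $CE_I$. Lemma 3(c) and the bound $|\dot x|\le C\lambda$ give

$$|x(t_1)-x(t_0)|+\int_I\lambda\le C\big(|k_S(x(t_0))|+E_I\big). \tag{15}$$

Since $k_S(x^*)=0$, there is a smaller concentric open ball $U'$ from which a solution cannot reach $\partial U$ unless $E_I\ge c$.

Cover $\mathcal C$ by finitely many such balls $U'$. Split $[0,T]$ into pieces, each of which starts in some $U'$ and ends on the corresponding $\partial U$ or at time $T$. There are at most $1+E_0/c$ pieces, so (15) bounds $\int_0^T\lambda$.

On one piece, let $\eta_i=\nabla k_i(x)\cdot\xi$ for $i\in S$. Since $d_j\le C\lambda$ for $j\notin S$, the variational equation gives

$$\dot\xi=-\sum_{i\in S}d_i\eta_ig_i+O(\lambda|\xi|),\qquad \dot\eta=-H(x)D_S\eta+O(\lambda|\xi|).$$

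Lemma 3(c) now yields

$$|\xi(t)|+\int_{t_0}^t|D_S\eta|\le C\Big(|\xi(t_0)|+\int_{t_0}^t\lambda|\xi|\Big).$$

Gronwall's inequality bounds the left side by $C|\xi(t_0)|$. The terms $d_j|\nabla k_j\cdot\xi|$ with $j\notin S$ are at most $C\lambda|\xi|$. Iterating over the bounded number of pieces completes the proof. ∎

## Appendix C: Proof of Lemma 5

Use $(k_S,z)$ as smooth coordinates on a small closed cube centered at $x^*$, on which $|k_i|\le1$ for $i\in S$. By Lemma 3(a), we may assume that all principal submatrices of $H(x)=[g_jk_i(x)]_{i,j\in S}$ are invertible there.

For nonempty $T\subset S$, put

$$\Sigma_T=\{k_T=0\},\qquad \delta_T=\min_{j\in S\setminus T}|k_j|,\qquad \delta_S=1 .$$

Start with $\psi=\theta$, and treat the sets $T$ in order of nonincreasing size. At stage $T$ we add a correction $\psi_T\in C^{1,1}$ that achieves

$$g_i\psi=a_i\quad\text{on }\Sigma_T\qquad(i\in T). \tag{16}$$

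Each correction will be supported in $\{|k_T|\le\delta_T/2\}$ and will be smooth on $\{\delta_T>0\}$, where

$$|\nabla^j\psi_T|\le C_j\delta_T^{2-j}\qquad(j\ge0). \tag{17}$$

At stage $T$, let $w_i$ be the restriction of the current residual $a_i-g_i\psi$ to $\Sigma_T$, for $i\in T$. This function is Lipschitz. By the earlier stages, it vanishes on $\Sigma_{T\cup\{l\}}$ for each $l\in S\setminus T$. Hence $|w_i|\le C\delta_T$.

Every earlier set $T'$ contains an index outside $T$. At a point of $\Sigma_T$ with $\delta_T>0$, we therefore have $|k_{T'}|\ge\delta_T$. By the support condition, either $\psi_{T'}$ vanishes near that point or $\delta_{T'}\ge\delta_T$ there. It follows from (17) that $w$ is smooth where $\delta_T>0$, with $|\nabla^jw|\le C_j\delta_T^{1-j}$. The same estimates hold for

$$b=H_{TT}^{-\top}w,$$

regarded as a function of $(k_{S\setminus T},z)$.

Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. For $0<\sigma\le1$, define

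$$\psi_T=\chi\Big(\frac{|k_T|^2}{\sigma^2}\Big)\prod_{l\in S\setminus T}\chi\Big(\frac{|k_T|^2}{k_l^2}\Big)\sum_{i\in T}k_ib_i,$$

and set $\psi_T=0$ where $\delta_T=0$. The support condition is immediate, and (17) follows from the product rule. The cases $j=0,1,2$ of (17) show that $\psi_T\in C^{1,1}$, with zero gradient on $\{\delta_T=0\}$. That set contains every earlier $\Sigma_{T'}$, so the earlier identities persist.

On $\Sigma_T$ we have $g_i\psi_T=(H_{TT}^\top b)_i=w_i$, which gives (16). Also, $\psi_T$ vanishes on $\Sigma_S$, and $|\psi_T|\le C\sigma$. Choosing $\sigma$ small at each stage gives $|\psi-\theta|\le\varepsilon$.

After the singleton stages, $g_i\psi-a_i$ is Lipschitz and vanishes on $\{k_i=0\}$. It is therefore $O(|k_i|)$. ∎
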